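# Bi-level Inverse LQ Control with Bounded Weights: The Kantorovich Constant Is the Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well bi-level inverse optimal control can be solved in polynomial time for finite-horizon linear quadratic (LQ) control. The plant is linear time-invariant, has no input or state constraints, and is given by exact input-output data. The weights $Q,R$ have eigenvalues in a prescribed interval, and the task is to choose them so that the optimal input is closest, in squared error, to an arbitrary demonstration. Let $\kappa$ bound the ratio of the largest to the smallest curvature of the forward cost over all admissible weights, and let $\Gamma=(\kappa+1)^2/(4\kappa)$. We show that one semidefinite program comes within the factor $\Gamma$ of the global optimum. For every rational $\kappa>1$, any smaller constant factor is NP-hard when the dimensions and horizon are part of the input, even for a stable, controllable, fully observed plant. The factor $\Gamma$ is also approached by the bi-level gradient iteration once its inverse Hessian is deleted. Stationary points of the true loss have the larger sharp factor $(\Gamma/(2-\Gamma))^2$ for $\kappa<3+2\sqrt2$. For every $\kappa>3+2\sqrt2$, some noise-free, identifiable instance has a spurious local minimum over the admissible weights.

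## 1 Introduction

Inverse optimal control (IOC) asks for a cost under which an observed behavior is optimal. It is used to model human motion [2] and to transfer skills to robots [3]. Real demonstrations are noisy and rarely come from the model class, so usually no cost explains them exactly. One then seeks the cost whose optimal trajectory is closest to the demonstration. This is the bi-level formulation.

Existing methods mostly fall into two groups. The first minimizes a convex measure of non-optimality, such as the Karush–Kuhn–Tucker (KKT) residual [3, 4] or the suboptimality of the demonstration [5]. Under strong convexity such losses bound the trajectory error [5, 6], but residual minimization is inconsistent under noise [7]. A consistent convex estimator exists for a correctly specified stochastic LQ model [8]. The second group minimizes the trajectory error itself. Its global minimizer is statistically consistent [7, 9], but it is sought by local methods [2, 10] or by enumeration [7]. Recent work on inverse LQ problems also studies identifiability [11, 12].

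Qu, He and Duan [1] place both groups in one model-free LQ framework. They observe that the trajectory error is the KKT residual weighted by the inverse Hessian of the forward problem. Their gradient method reaches stationary points, with no guarantee that these recover the true weights even from exact data. For the global optimum they use a grid whose size is exponential in the number of weights.

The general hardness results in [7] do not say whether this cost is necessary. The NP-hardness proof there uses a cost that is nonlinear in the parameters, and the inapproximability remarks use a discrete parameter set. In LQ control the cost is linear in the weights, the weights range over a convex set, and the same weights act at every step.

Starting from the weighting relation in [1], we determine exactly what polynomial time can achieve for its bi-level problem. Throughout, the plant data are exact, the forward problem is unconstrained, and $\kappa$ bounds its conditioning over all admissible weights. The contributions are the following.

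- A reweighted KKT residual is convex and lies within the factor $\Gamma=(\kappa+1)^2/(4\kappa)$ of the trajectory error for every demonstration (Theorem 1). If both inputs and outputs are matched, the factor is independent of the plant and the horizon.
- Deleting the inverse Hessian from the bi-level gradient gives an iteration that approaches the factor $\Gamma$ from every starting point. With independent demonstrations and bounded noise covariance, a preconditioned version pays this factor only on the model mismatch (Theorem 2).
- Unless P = NP, no polynomial-time algorithm achieves a constant factor below $\Gamma$, for any rational $\kappa>1$ (Theorem 3). Theorems 1 and 3 together are the main result.
- We find the exact worst-case quality of stationary points. The threshold for spurious local minima with noise-free, identifiable data is $\kappa=3+2\sqrt2$ (Theorem 4).

The closest earlier result is geometric. Zamani, Glineur and Hendrickx [13] show that if smooth, strongly convex functions with common constants have their minimizers in a unit ball, then their sum has its minimizer in the concentric ball of radius $\sqrt\Gamma$. They do not consider inverse problems or complexity. Our convex loss is a margin-augmented suboptimality loss in the sense of [14, 15], with one particular margin. Dropping an inverse Hessian is a known shortcut [16, 17], and the analysis of our iteration uses the potential of [18]. The reduction uses neighbor averaging and list decoding, which are standard tools in hardness of approximation [19].

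Section 2 formulates the problem. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 contains an example and Section 6 concludes.

**Table 1. Worst-case ratio of attained loss to optimal loss**

| Method | Ratio | $\kappa=2$ | $\kappa=4$ | $\kappa=10$ |
|---|---|---|---|---|
| KKT residual minimized over the admissible weights | $\kappa^2$ | 4 | 16 | 100 |
| Stationary point of the bi-level loss | $(\Gamma/(2-\Gamma))^2$ if $\Gamma<2$, else $\infty$ | 1.65 | 12.8 | $\infty$ |
| Problem 2 (optimal unless P = NP) | $\Gamma$ | 1.125 | 1.563 | 3.025 |

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_M^2=v^\top Mv$. $\mathbb S^m$ is the space of symmetric $m\times m$ matrices, and $\mathbf e_i$ is a coordinate vector. The operator $\operatorname{col}$ stacks its arguments, $\operatorname{vech}$ is half-vectorization, and $[\ell]=\{1,\dots,\ell\}$.

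## 2 Preliminaries and Problem Formulation

### 2.1 Problem Description

The plant is
$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,$$
with $n$ states, $m$ inputs and $p$ outputs. The control horizon is $N$.

**Assumption 1 (Exact plant data).** An offline trajectory $w^d$ and an initial trajectory $z$ are known exactly. The length $T_{\rm ini}$ of $z$ is at least the lag of the plant. The windows of $w^d$ of length $T_{\rm ini}+N$ span all trajectories of that length.

By the Fundamental Lemma [20], the spanning property holds if the plant is controllable and the offline input is persistently exciting of order $T_{\rm ini}+N+n$. The $N$ outputs that follow $z$ are then
$$y=K_fu+y^f,\qquad y^f=K_pz,$$
where $K_f,K_p$ are computed from $w^d$ by a pseudo-inverse [1, Section 3.3]. The vector $y^f$ is the free response. The matrix $K_f$ is the block lower triangular Toeplitz matrix of the Markov parameters $G_0=D$ and $G_j=CA^{j-1}B$.

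Put $\theta=\operatorname{col}(\operatorname{vech}Q,\operatorname{vech}R)\in\mathbb R^d$, $\mathcal Q=I_N\otimes Q$ and $\mathcal R=I_N\otimes R$. The forward cost is $J(u;\theta)=y^\top\mathcal Qy+u^\top\mathcal Ru$, and its minimizer is denoted $u_\theta$. With $H_\theta=K_f^\top\mathcal QK_f+\mathcal R$, define the matrix $\Phi(u)$ by
$$\Phi(u)\theta:=\tfrac12\nabla_uJ(u;\theta)=H_\theta u+K_f^\top\mathcal Qy^f=H_\theta(u-u_\theta).\tag{1}$$

The following is Problem 5 of [1].

**Problem 1 (Bi-level IOC).** Given a demonstration $\tilde u\in\mathbb R^{mN}$ and $0<\underline\varepsilon<\bar\varepsilon$, minimize
$$\mathcal S(\theta)=\|\tilde u-u_\theta\|^2\quad\text{over}\quad\mathcal D=\{\theta:\underline\varepsilon I\preceq Q,R\preceq\bar\varepsilon I\}.$$

Write $\mathcal S^*$ for the minimum, and $\mathcal D_\beta$ for the weight set with $\underline\varepsilon=1$ and $\bar\varepsilon=\beta$. An instance is *noise-free* if $\mathcal S^*=0$. It is then *identifiable* if $\ker\Phi(\tilde u)$ has dimension one, which is the condition of [1, Theorem 1].

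**Definition 1.** For $\kappa>1$, an instance is *$\kappa$-conditioned* if there are $a>0$ and $b=\kappa a$ with
$$aI\preceq H_\theta\preceq bI\qquad\text{for all }\theta\in\mathcal D.\tag{2}$$

The smallest such $\kappa$ is $\bar\varepsilon/\underline\varepsilon$ times the condition number of $I+K_f^\top K_f$. In complexity statements, all data, including $a$ and $b$, are given as rationals. An algorithm *achieves the factor* $\gamma$ if, given also $\epsilon>0$, it returns $\theta\in\mathcal D$ with $\mathcal S(\theta)\le\gamma\mathcal S^*+\epsilon$.

### 2.2 Preliminary: Kantorovich Inequality

Set
$$\Gamma=\Gamma(\kappa)=\frac{(\kappa+1)^2}{4\kappa},\qquad c=\frac{2ab}{a+b},\qquad\phi=\arccos\Gamma^{-1/2}.$$
Then $a\le c\le b$ and $c\Gamma=(a+b)/2$. We use the classical inequality in the following form.

**Lemma 1.** If $aI\preceq H\preceq bI$, then
$$H^2\preceq(a+b)H-abI\preceq\Gamma H^2,$$
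and the angle between any $v\ne0$ and $Hv$ is at most $\phi$.

*Proof.* For an eigenvalue $h\in[a,b]$, the two differences are $(h-a)(b-h)$ and $((a+b)h-2ab)^2/(4ab)$. Both are nonnegative. The first inequality gives
$$(a+b)v^\top Hv\ge\|Hv\|^2+ab\|v\|^2\ge2\sqrt{ab}\,\|Hv\|\|v\|.\qquad\blacksquare$$

## 3 Attaining the Kantorovich Factor

### 3.1 Reweighted KKT-based IOC

Let $r_\theta=\Phi(\tilde u)\theta$ be the KKT residual. By (1), $\mathcal S(\theta)=r_\theta^\top H_\theta^{-2}r_\theta$. We replace $H_\theta^2$ by its chord
$$W_\theta=(a+b)H_\theta-abI,$$
which is affine in $\theta$, and define $\mathcal L(\theta)=r_\theta^\top W_\theta^{-1}r_\theta$. By the Schur complement, minimizing $\mathcal L$ is a semidefinite program.

**Problem 2 (Reweighted KKT-based IOC).**
$$\min_{\theta\in\mathcal D,\ t}\ t\qquad\text{s.t.}\quad\begin{pmatrix}t&r_\theta^\top\\ r_\theta&W_\theta\end{pmatrix}\succeq0.$$

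**Theorem 1 (Approximation).** For every $\kappa$-conditioned instance, $\mathcal L\le\mathcal S\le\Gamma\mathcal L$ on $\mathcal D$. Every solution $\hat\theta$ of Problem 2 therefore satisfies
$$\mathcal L(\hat\theta)\le\mathcal S^*\le\mathcal S(\hat\theta)\le\Gamma\mathcal S^*.$$
The factor $\Gamma$ is achieved in time polynomial in the input size and $\log(1/\epsilon)$.

*Proof.* Inverting the inequalities of Lemma 1 gives $\mathcal L\le\mathcal S\le\Gamma\mathcal L$. If $\theta^*$ minimizes $\mathcal S$, then $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)\le\mathcal S^*$, and the displayed chain follows.

For the running time, add a constraint $t\le\bar t$, where $\bar t\ge1+a^{-2}\max_{\mathcal D}\|r_\theta\|^2$ has polynomial bit size. The feasible set then has explicit inner and outer balls and a polynomial-time separation oracle. The ellipsoid method [21] returns a feasible point within $\epsilon/\Gamma$ of the optimum in the stated time. ∎

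Several demonstrations are handled by summing their losses.

**Remark 1.** Completing the square gives
$$(a+b)\mathcal L(\theta)=\max_u\Big\{J(\tilde u;\theta)-J(u;\theta)+\frac{ab}{a+b}\|u-\tilde u\|^2\Big\}.$$
Without the last term this is the suboptimality loss $r_\theta^\top H_\theta^{-1}r_\theta$, for which (2) gives the factor $\kappa$. With the margin $ab/(a+b)$ the factor becomes $\Gamma$, which Theorem 3 shows to be optimal.

One may also match a measured output $\tilde y$, using the loss
$$\mathcal S_{io}(\theta)=\|\tilde u-u_\theta\|^2+\|\tilde y-K_fu_\theta-y^f\|^2.$$

**Corollary 1 (Input-output loss).** For $\mathcal S_{io}$, the factor $\Gamma(\bar\varepsilon/\underline\varepsilon)$ is achieved in polynomial time for every plant and horizon.

*Proof.* Let $M=I+K_f^\top K_f$ and $\bar u=M^{-1}(\tilde u+K_f^\top(\tilde y-y^f))$. Then $\mathcal S_{io}(\theta)$ equals $\|\bar u-u_\theta\|_M^2$ plus a nonnegative constant, and $\underline\varepsilon M\preceq H_\theta\preceq\bar\varepsilon M$. Repeat the proof of Theorem 1 in the coordinates $M^{1/2}u$, with $a=\underline\varepsilon$ and $b=\bar\varepsilon$. The resulting program has the rational data $r_\theta=\Phi(\bar u)\theta$ and $W_\theta=(a+b)H_\theta-abM$. ∎

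### 3.2 Bi-level Iteration without the Inverse Hessian

Differentiating $\Phi(u_\theta)\theta=0$ gives the gradient used in [1]:
$$-\nabla\mathcal S(\theta)=2\,\Phi(u_\theta)^\top H_\theta^{-1}(u_\theta-\tilde u).\tag{3}$$
The direction obtained by deleting $H_\theta^{-1}$ satisfies a global inequality.

**Lemma 2.** Assume (2). For $\theta,\vartheta\in\mathcal D$ and $v\in\mathbb R^{mN}$, put $e=u_\theta-v$, $e'=u_\vartheta-v$ and $g=\Phi(u_\theta)(\vartheta-\theta)$. Then
$$2g^\top e\ge c\big(\|e\|^2-\Gamma\|e'\|^2\big),\qquad\|g\|^2\le2b\,g^\top e+b^2\|e'\|^2.$$

*Proof.* Appendix A. ∎

Thus $\Phi(u_\theta)^\top(u_\theta-\tilde u)$ makes an acute angle with $\vartheta-\theta$ whenever $\mathcal S(\theta)>\Gamma\mathcal S(\vartheta)$. This direction is affine in $\tilde u$, so zero-mean noise does not bias it.

Let $(z_t,\tilde u_t)$, $t=1,\dots,T$, be i.i.d. copies of $(z,\tilde u)$. Assume that $z$ is bounded, $\mathbb E\|\tilde u\|^2<\infty$ and $\operatorname{Cov}(\tilde u\mid z)\preceq\sigma^2I$. The mean $\mu(z)=\mathbb E[\tilde u\mid z]$ need not be optimal for any weights. Up to an additive constant, the prediction risk is
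$$\mathcal E(\theta)=\mathbb E\|u_\theta(z)-\mu(z)\|^2.$$
Let $\rho$ be the diameter of $\mathcal D$, and let $L>0$ bound $\|\Phi(u_\theta)\|$ over $\mathcal D$ and the support of $z$.

**Algorithm 1.** Choose $\alpha>0$, $\omega\ge0$, any $\theta_1\in\mathcal D$, and $V_0=I$. For $t=1,\dots,T$:

1. Compute $u_t=u_{\theta_t}$ and $\Phi_t=\Phi(u_t)$ for the initial trajectory $z_t$.
2. Set $V_t=V_{t-1}+\omega\Phi_t^\top\Phi_t$.
3. Let $\theta_{t+1}$ be the projection of $\theta_t+\alpha V_t^{-1}\Phi_t^\top(u_t-\tilde u_t)$ onto $\mathcal D$ in the norm $\|\cdot\|_{V_t}$.

Return $\hat\theta$ drawn uniformly from $\theta_1,\dots,\theta_T$.

**Theorem 2 (Risk bound under model mismatch).** Assume (2) and the sampling model above. For $0<\eta<1/2$, take $\alpha=\eta c/L^2$ and $\omega=\eta\alpha/b$. Then
$$(1-2\eta)\,\mathbb E\,\mathcal E(\hat\theta)\le(1+\eta)\,\Gamma\min_{\mathcal D}\mathcal E+\frac{(L\rho/a)^2+\kappa\sigma^2d\log(1+T)}{\eta T}.\tag{4}$$
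If $\sigma=0$, the same bound holds with $\omega=0$.

*Proof.* Appendix A. ∎

Reusing one demonstration at every step is the case $\sigma=0$ and $\mathcal E=\mathcal S$. With $\omega=0$, Algorithm 1 is then projected gradient descent with $H_\theta^{-1}$ deleted.

**Remark 2.** The proof also covers nonquadratic costs that are linear in $\theta$ on a compact convex $\mathcal D$. It needs $J/2$ to be $a$-strongly convex and $b$-smooth in an unconstrained $u$, with $L$ and $\mathcal E$ finite.

## 4 Limits of the Bi-level Formulation

### 4.1 An Embedding Lemma

Problem 1 places only eigenvalue bounds on $Q$ and $R$. We first show that a single demonstration can force $R$ to be, approximately, any prescribed linear function of one column of $Q$.

Let $\mathsf H:\mathbb R^s\to\mathbb S^m$ and $\mathsf r:\mathbb R^s\to\mathbb R^m$ be linear maps. Where $\mathsf H(q)\succ0$, put
$$f(q)=\|\mathsf H(q)^{-1}\mathsf r(q)\|.$$

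**Lemma 3 (Embedding).** Let $1<\kappa_0\le\beta$, $\bar q\ge1$, $F\ge1$, $0<\eta<1$ and $N\ge m+2$. There is an instance with $m$ inputs, $s+1$ outputs, horizon $N$, $G_0=0$ and $\|K_f\|^2\le\eta$, and a linear map $\theta\mapsto q(\theta)$, with the following properties.

(a) If $\|q\|\le\bar q$ and $I\preceq\mathsf H(q)\preceq\kappa_0I$, then some $\theta\in\mathcal D_{\kappa_0}$ has $q(\theta)=q$ and $\sqrt{\mathcal S(\theta)}\le f(q)+\eta$.

(b) If $\theta\in\mathcal D_\beta$ and $\sqrt{\mathcal S(\theta)}\le F$, then $q=q(\theta)$ satisfies $\|\mathsf H(q)-R\|\le\eta$, $\mathsf H(q)\succ0$ and $f(q)\le\sqrt{\mathcal S(\theta)}+\eta$.

For rational data, the construction takes time polynomial in their size and in $N$.

*Proof.* Appendix B. ∎

### 4.2 Hardness of Approximating the Global Optimum

**Theorem 3 (Optimality of $\Gamma$).** Fix rationals $\kappa>1$, $1\le\gamma<\Gamma(\kappa)$ and $\beta\ge\kappa$. For $\kappa$-conditioned instances of Problem 1 with $\mathcal D\subset\mathcal D_\kappa$, whose dimensions and horizon are part of the input, it is NP-hard to distinguish between the following cases.

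- **Yes:** $\mathcal S(\theta)\le1$ for some $\theta\in\mathcal D$.
- **No:** $\mathcal S(\theta)>\gamma$ for every $\theta\in\mathcal D_\beta$.

This holds even if the plant is known, Schur stable and controllable, with $C=I$ and $D=0$. The same statement holds for $\mathcal S_{io}$.

*Proof.* Appendix C. ∎

Since $\mathcal S$ can be evaluated exactly, no polynomial-time algorithm achieves a constant factor below $\Gamma(\kappa)$ unless P = NP. This remains true if the algorithm may return weights from any fixed larger set $\mathcal D_\beta$. Hence Theorem 1 and Corollary 1 are both optimal. Without a bound on $\kappa$, every constant factor is NP-hard.

### 4.3 Stationary Points and Local Minima

Call $\theta\in\mathcal D$ *stationary* if $\nabla\mathcal S(\theta)^\top(\vartheta-\theta)\ge0$ for all $\vartheta\in\mathcal D$. These are the fixed points of projected gradient descent. Local minimizers are understood relative to $\mathcal D$ and may lie on its boundary. Put $\kappa^*=3+2\sqrt2$, so that $\Gamma(\kappa^*)=2$.

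**Theorem 4 (Threshold for local methods).**

(a) If $\kappa<\kappa^*$, every stationary point of a $\kappa$-conditioned instance satisfies
$$\mathcal S(\theta)\le\Big(\frac{\Gamma}{2-\Gamma}\Big)^2\mathcal S^*.$$

(b) For $1<\kappa<\kappa^*$ this constant cannot be lowered, even for local minimizers. For $\kappa=\kappa^*$ no finite constant is valid.

(c) For every $\kappa>\kappa^*$ there is a $\kappa$-conditioned, noise-free, identifiable instance with $m=2$, $p=3$ and $N=21$ that has a local minimizer with positive loss. It also has a nonempty relatively open subset of $\mathcal D$ from which every continuous path in $\mathcal D$ with nonincreasing loss stays bounded away from zero loss.

*Proof.* Appendix D. ∎

### 4.4 Discussion

**Case 1: noise-free and identifiable data.** Qu, He and Duan [1] show that the KKT solutions lie among the stationary points of the bi-level loss. Theorem 4 gives the threshold for the converse. For $\kappa<3+2\sqrt2$, every stationary point is a multiple of the true weights. For every $\kappa>3+2\sqrt2$ this can fail, while Problem 2 and Algorithm 1 still drive the loss to zero.

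**Case 2: noise or model mismatch.** In the worst case, the exact gradient is worse than Problem 2 for every $\kappa>1$. A reasonable procedure is to solve Problem 2 and then run any descent method on $\mathcal S$. This keeps the optimal guarantee, and $\mathcal L(\hat\theta)$ certifies a lower bound on $\mathcal S^*$.

Theorem 3 also limits the risk consistency proved for the global minimizer in [1, 7]. Suppose a randomized polynomial-time estimator guaranteed $\mathbb E\,\mathcal E(\hat\theta)\le\gamma\min_{\mathcal D}\mathcal E+\epsilon$ with $\gamma<\Gamma$. Run it on the point mass at a hard instance with gap $\gamma'\in(\gamma+\epsilon,\Gamma)$. By Markov's inequality, it recognizes Yes instances with constant probability, so NP = RP. The leading constant in (4) is therefore optimal unless NP = RP.

## 5 An Analytic Example

By (2), $a^2\mathcal S\le\|r_\theta\|^2\le b^2\mathcal S$. Minimizing the plain KKT residual over $\mathcal D$ therefore gives the factor $\kappa^2$. The following example shows that this is sharp. It concerns minimization over $\mathcal D$, not the trace normalization in [1, Problem 4].

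Take $m=p=N=1$, $K_f=\delta$, $y^f=1/\delta$, $\tilde u=\delta$ and $\mathcal D=\mathcal D_\kappa$, with $\delta>0$. Then $H_\theta=R+\delta^2Q$, the instance is $\kappa$-conditioned, and
$$r_\theta=Q+\delta H_\theta,\qquad\mathcal S(\theta)=(\delta+Q/H_\theta)^2.$$
The residual is minimized only at $(Q,R)=(1,1)$, where $\mathcal S\to1$ as $\delta\to0$. At $(1,\kappa)$ the loss tends to $\kappa^{-2}$. In contrast, $\mathcal L$ converges uniformly to $Q^2/((\kappa+1)R-\kappa)$, whose unique minimizer is $(1,\kappa)$.

## 6 Conclusion

For unconstrained finite-horizon LQ control with bounded weights and exact plant data, the Kantorovich constant is the exact polynomial-time approximation threshold of bi-level IOC, assuming P ≠ NP. One semidefinite program attains it. Stationary points of the bi-level loss have a strictly worse worst-case factor, which becomes infinite at $\kappa=3+2\sqrt2$. The lower bounds use specially built plants and do not describe typical instances. Inequality constraints and noise in $w^d$ or $z$ are not covered.

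## Appendix A. Proofs of Lemma 2 and Theorem 2

**Lemma 2.** Put $\Delta=e-e'=u_\theta-u_\vartheta$. Since $\Phi(u_\theta)\theta=0$, equation (1) gives $g=\frac12\nabla_uJ(u_\theta;\vartheta)=H_\vartheta\Delta$. Hence
$$\Big\|g-\frac{a+b}2\Delta\Big\|\le\frac{b-a}2\|\Delta\|,\qquad\|g\|^2\le b\,g^\top\Delta.$$
These two inequalities hold for the gradient of every $a$-strongly convex, $b$-smooth function, with $\Delta$ the displacement from its minimizer [22, Section 2.1]. This justifies Remark 2.

We have $\sin\phi=(b-a)/(a+b)$ and $2\Delta^\top e=\|\Delta\|^2+\|e\|^2-\|e'\|^2$. Therefore
$$2g^\top e\ge\frac{a+b}2\Big(\|\Delta\|^2-2\sin\phi\,\|\Delta\|\|e\|+\|e\|^2-\|e'\|^2\Big)\ge\frac{a+b}2\Big(\cos^2\!\phi\,\|e\|^2-\|e'\|^2\Big).$$
This is the first claim. The second follows from
$$\|g\|^2\le b\,g^\top e-b\,g^\top e'\le b\,g^\top e+\tfrac12\|g\|^2+\tfrac12b^2\|e'\|^2.\qquad\blacksquare$$

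**Theorem 2.** Fix $\vartheta\in\mathcal D$. Let $e_t,e_t',g_t$ be the vectors of Lemma 2 for $\theta=\theta_t$, initial trajectory $z_t$ and $v=\mu(z_t)$. Put
$$\xi_t=\tilde u_t-\mu(z_t),\qquad P_t=\Phi_tV_t^{-1}\Phi_t^\top,\qquad\Psi_t=\|\theta_t-\vartheta\|^2_{V_{t-1}}.$$
The projection is nonexpansive in $\|\cdot\|_{V_t}$, and $\Phi_t(\theta_t-\vartheta)=-g_t$. Thus
$$\Psi_{t+1}\le\Psi_t+\omega\|g_t\|^2-2\alpha g_t^\top(e_t-\xi_t)+\alpha^2(e_t-\xi_t)^\top P_t(e_t-\xi_t).$$

Condition on the past and on $z_t$. The terms linear in $\xi_t$ vanish. Since $P_t\preceq L^2I$, the last term has conditional mean at most $\alpha c\eta\|e_t\|^2+\alpha^2\sigma^2\operatorname{tr}P_t$. By Lemma 2, together with $\omega b=\eta\alpha$ and $b\le2c\Gamma$,
$$\begin{aligned}\omega\|g_t\|^2-2\alpha g_t^\top e_t&\le-2(1-\eta)\alpha g_t^\top e_t+2\eta\alpha c\Gamma\|e_t'\|^2\\&\le-\alpha c\big((1-\eta)\|e_t\|^2-(1+\eta)\Gamma\|e_t'\|^2\big).\end{aligned}$$
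For $\omega=0$, the final bound follows directly from the first inequality of Lemma 2.

Since $\theta_t$ is independent of $z_t$, taking expectations and summing gives
$$(1-2\eta)\sum_{t=1}^T\mathbb E\,\mathcal E(\theta_t)\le(1+\eta)\Gamma T\mathcal E(\vartheta)+\frac{\rho^2}{\alpha c}+\frac{\alpha\sigma^2}{c}\,\mathbb E\sum_{t=1}^T\operatorname{tr}P_t.$$
The last term vanishes if $\sigma=0$. For $\omega>0$, the inequality $1-x\le-\log x$ yields
$$\omega\operatorname{tr}P_t=\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\log\det V_t-\log\det V_{t-1}.$$
As $\omega L^2=\eta^2c/b\le1$, these terms sum to at most $d\log(1+T)$. Substitute $\alpha$ and $\omega$, use $c\ge a$, and divide by $T$ to obtain (4). ∎

## Appendix B. Proof of Lemma 3

Index the outputs by $0,\dots,s$, so that $p=s+1$.

**Step 1: realization.** We show that any $G_1,\dots,G_{N-1}$ and any $y^f$ come from a plant with $D=0$. Put $\nu=2N+p-1$ and define
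$$G_{N+k}=y^f_k\mathbf e_1^\top\quad(0\le k<N),\qquad G_{2N+i}=\mathbf e_i\mathbf e_1^\top\quad(0\le i<p).$$
Use a register with blocks $x^{(1)},\dots,x^{(\nu)}\in\mathbb R^m$:
$$x^{(1)}_{k+1}=u_k+\tfrac12x^{(\nu)}_k,\qquad x^{(j+1)}_{k+1}=x^{(j)}_k,\qquad y_k=\sum_{j=1}^\nu G_jx^{(j)}_k.\tag{5}$$
This plant is controllable and has the required Markov parameters. It satisfies $A^\nu=\frac12I$, so $A$ is stable and invertible. Starting from rest, the single past input $u_{-N}=\mathbf e_1$ produces the free response $y^f$.

Take $T_{\rm ini}=n$. Unit impulses in the $m$ channels, each surrounded by $T_{\rm ini}+N+n$ zeros, are persistently exciting of that order. Hence $w^d$ and $z$ are computable in polynomial time. Removing unobservable states gives a minimal plant with the same trajectories.

**Step 2: construction.** Put
$$\Lambda=\frac{2\bar q}{\kappa_0-1},\qquad\Omega=\frac{4\beta(F+1)^2}{\eta},\qquad q(\theta)=\Lambda\operatorname{col}(Q_{10},\dots,Q_{s0}).$$
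Define $m\times s$ matrices $E_k$ and the demonstration by
$$E_0q=\mathsf r(q),\quad\tilde u_0=0,\qquad E_kq=\Omega\,\mathsf H(q)\mathbf e_k,\quad\tilde u_k=\Omega\mathbf e_k\quad(1\le k\le m),$$
with $E_k=0$ and $\tilde u_k=0$ for $m<k<N$. Let $E=\operatorname{col}(E_0,\dots,E_{N-1})$. For a small $\delta>0$, set
$$G_{N-1-k}=-\delta\Lambda\begin{pmatrix}0_{1\times m}\\E_k^\top\end{pmatrix},\qquad y^f_{N-1}=\delta^{-1}\mathbf e_0,\qquad y^f_k=0\quad(k<N-1).$$
Here $G_0=0$ because $N\ge m+2$.

Block $k$ of $K_f^\top\mathcal Qy^f$ is $\delta^{-1}G_{N-1-k}^\top Q\mathbf e_0=-E_kq(\theta)$. Therefore $u_\theta=H_\theta^{-1}Eq(\theta)$. Put $v_\theta=\mathcal R^{-1}Eq(\theta)$. On $\mathcal D_\beta$ we have $H_\theta\succeq\mathcal R\succeq I$ and $\|q(\theta)\|\le\Lambda\beta$. Hence
$$\|u_\theta-v_\theta\|\le\beta^2\Lambda\|E\|\|K_f\|^2,\qquad\|K_f\|\le\delta\Lambda N\|E\|.$$
Choose $\delta$ so that $\|K_f\|^2\le\eta$ and $\|u_\theta-v_\theta\|\le\eta/2$ on $\mathcal D_\beta$. With $q=q(\theta)$, we have exactly
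$$\|v_\theta-\tilde u\|^2=\|R^{-1}\mathsf r(q)\|^2+\Omega^2\|R^{-1}\mathsf H(q)-I\|_{\rm Frob}^2.\tag{6}$$

**Step 3: claim (a).** Take
$$R=\mathsf H(q),\qquad Q=\frac{\kappa_0+1}2I+\frac1\Lambda\begin{pmatrix}0&q^\top\\q&0\end{pmatrix}.$$
Since $\|q\|/\Lambda\le(\kappa_0-1)/2$, these weights lie in $\mathcal D_{\kappa_0}$. The right side of (6) equals $f(q)^2$, which proves (a).

**Step 4: claim (b).** Here $\|v_\theta-\tilde u\|\le F+1$. By (6), the matrix $Z=R^{-1}\mathsf H(q)$ satisfies
$$\|Z-I\|\le\zeta:=\frac{\eta}{4\beta(F+1)}.$$
Thus $\|\mathsf H(q)-R\|\le\beta\zeta\le\eta<1$, and $\mathsf H(q)\succ0$. Finally,
$$f(q)=\|Z^{-1}R^{-1}\mathsf r(q)\|\le(1+2\zeta)\|v_\theta-\tilde u\|\le\|v_\theta-\tilde u\|+\frac\eta2\le\sqrt{\mathcal S(\theta)}+\eta.\qquad\blacksquare$$

## Appendix C. Proof of Theorem 3

A Label Cover instance is a bipartite multigraph $(\mathcal V,\mathcal W,\mathsf E)$ without isolated vertices, with a map $\pi_e:[\ell]\to[\ell]$ on each edge. A labeling $\lambda:\mathcal V\cup\mathcal W\to[\ell]$ satisfies the edge $e=(v,w)$ if $\pi_e(\lambda(v))=\lambda(w)$. We use the following consequence of the PCP and parallel repetition theorems [23, 24].

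> For every $\epsilon_0>0$ there is a constant $\ell$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\epsilon_0$ of them.

**Step 1: constants.** Choose a rational $\kappa_0\in(1,\kappa)$ with $\Gamma_0:=\Gamma(\kappa_0)>\gamma$. Choose a rational $\eta\in(0,1)$ with
$$\kappa_0(1+2\eta)\le\kappa,\qquad\sqrt{(1-\eta)^3\Gamma_0}-2\eta>(1+2\eta)^2\sqrt\gamma.\tag{7}$$

Let $\chi\in\{1,\kappa_0\}^\ell$ have independent coordinates with $\Pr(\chi_i=\kappa_0)=1/(\kappa_0+1)$. Put
$$\bar h=\frac{2\kappa_0}{\kappa_0+1},\qquad U=\frac{\kappa_0+1}{\kappa_0-1},\qquad\psi(h)=\frac1{\kappa_0}\Big(\kappa_0+1-\frac{\kappa_0}h\Big)^2.$$
Direct computation gives
$$\mathbb E\chi_i=\bar h,\qquad\operatorname{Var}\chi_i=\kappa_0/U^2,\qquad\mathbb E\,\psi(\chi_i)=1,\qquad\psi(\bar h)=\Gamma_0.\tag{8}$$
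The last two identities are the source of the gap. Choose $0<\tau<\bar h$ such that $\psi(h)\ge(1-\eta)\Gamma_0$ whenever $|h-\bar h|\le\tau$. Take a Label Cover instance with $\epsilon_0=\eta\tau^2/\kappa_0$.

**Step 2: the maps $\mathsf H$ and $\mathsf r$.** The coordinates of $q$ are a scalar $q_0$ and the numbers $q_{v,i}$ for $v\in\mathcal V$ and $i<\ell$. Define vectors $q_o\in\mathbb R^\ell$, linear in $q$, for all vertices $o$ by
$$q_{v,\ell}=q_0-\sum_{i<\ell}q_{v,i},\qquad q_w=\frac1{\deg w}\sum_{e=(v,w)}\sum_{i=1}^\ell q_{v,i}\,\mathbf e_{\pi_e(i)}\quad(w\in\mathcal W).$$
The entries of each $q_o$ sum to $q_0$.

Let $\mathsf H(q)$ be diagonal, with one entry $h_{o,\chi}=\chi^\top q_o$ for each vertex $o$ and each $\chi\in\{1,\kappa_0\}^\ell$. Since $\ell$ is constant, its size is linear in the number of vertices.

Draw $w\in\mathcal W$ with probability $\deg w/|\mathsf E|$, independently of $\chi$, and let $P(w,\chi)$ be the joint law. Choose rationals $c_{w,\chi}$ with $(1-\eta)P(w,\chi)\le c_{w,\chi}^2\le P(w,\chi)$. Set
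$$\mathsf r_{v,\chi}(q)=0,\qquad\mathsf r_{w,\chi}(q)=c_{w,\chi}\,\frac{(\kappa_0+1)h_{w,\chi}-\kappa_0q_0}{\sqrt{\kappa_0}}.$$
We take $\kappa_0$ in Step 1 to be the square of a rational, so these maps are rational. Whenever $\mathsf H(q)\succ0$ and $q_0=1$,
$$(1-\eta)\,\mathbb E\,\psi(h_{w,\chi})\le f(q)^2\le\mathbb E\,\psi(h_{w,\chi}).\tag{9}$$

**Step 3: completeness.** Suppose $\lambda$ satisfies every edge. Take $q_0=1$ and $q_v=\mathbf e_{\lambda(v)}$. Then $q_w=\mathbf e_{\lambda(w)}$, so $h_{o,\chi}=\chi_{\lambda(o)}$ for all $o$. Hence $I\preceq\mathsf H(q)\preceq\kappa_0I$ and $\|q\|\le1+|\mathcal V|$. By (8) and (9), $f(q)\le1$.

**Step 4: soundness.** Suppose every labeling satisfies at most a fraction $\epsilon_0$ of the edges. Let $q$ be any point with $\mathsf H(q)\succ0$. Taking $\chi=(1,\dots,1)$ shows that $q_0>0$. Since $f$ is invariant under positive scaling, assume $q_0=1$.

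Fix a vertex $o$. Let $q^+$ be the sum of the positive entries of $q_o$, and $q^-$ the sum of the absolute values of its negative entries. Choosing $\chi_i=\kappa_0$ exactly on the negative entries gives $q^+>\kappa_0q^-$. Together with $q^+-q^-=1$, this yields $1\le\|q_o\|_1\le U$.

Now label each vertex $o$ independently, choosing $i$ with probability $|q_{o,i}|/\|q_o\|_1$. The expected fraction of satisfied edges is at least
$$\frac1{U^2|\mathsf E|}\sum_{e=(v,w)}\sum_iq_{v,i}\,q_{w,\pi_e(i)}=\frac{\mathbb E\|q_w\|^2}{U^2}.$$
Thus $\mathbb E\|q_w\|^2\le U^2\epsilon_0$. The entries of $q_w$ sum to one, so (8) gives
$$\mathbb E(h_{w,\chi}-\bar h)^2=\frac{\kappa_0}{U^2}\,\mathbb E\|q_w\|^2\le\eta\tau^2.$$
By Chebyshev's inequality, $|h_{w,\chi}-\bar h|\le\tau$ with probability at least $1-\eta$. Since $\psi\ge0$, inequality (9) gives
$$f(q)^2\ge(1-\eta)^3\Gamma_0.$$

**Step 5: the control problem.** Apply Lemma 3 with $\bar q=1+|\mathcal V|$, $F=\kappa\ge\sqrt{\Gamma_0}$ and $N=m+2$. In the satisfiable case, $\sqrt{\mathcal S}\le1+\eta$ somewhere on $\mathcal D_{\kappa_0}$. In the other case, $\sqrt{\mathcal S}\ge\sqrt{(1-\eta)^3\Gamma_0}-\eta$ everywhere on $\mathcal D_\beta$.

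**Step 6: full observation.** In (5), the columns of $C$ that correspond to the first coordinates of $x^{(2N)},\dots,x^{(\nu)}$ form $I_p$. Let $x'$ collect all other state coordinates. For $\epsilon_1>0$, the map $x\mapsto\operatorname{col}(y,\epsilon_1x')$ is invertible. Use its value as both the new state and the new output. Then $C=I$ and $D=0$, and stability and controllability are preserved.

The leading $p\times p$ block $Q$ of a new weight $\hat Q$ obeys the same eigenvalue bounds as $\hat Q$. Conversely, each old weight $Q$ extends to $\operatorname{diag}(Q,I)$. The new $K_f$ and $y^f$ differ in norm by at most $\epsilon_1N$ from the old ones padded with zeros. For the padded data, $(\hat Q,R)$ and $(Q,R)$ have the same optimal input.

Since all Hessians are at least $I$, for $\epsilon_1\le1$ the optimal input changes by at most $\epsilon_1$ times a polynomial in $N,\beta,\|K_f\|,\|y^f\|$. An inverse-polynomial $\epsilon_1$ therefore changes $\sqrt{\mathcal S}$ by at most $\eta$ on $\mathcal D_\beta$ and keeps $\|K_f\|^2\le2\eta$.

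With $\mathcal D=\mathcal D_{\kappa_0}$, we have $I\preceq H_\theta\preceq\kappa I$ by (7). With $\tilde y=K_f\tilde u+y^f$, we have $\mathcal S\le\mathcal S_{io}\le(1+2\eta)\mathcal S$. Divide $z$, $\tilde u$ and $\tilde y$ by $(1+2\eta)^2$. By (7), the two cases become Yes and No for both losses. All steps take polynomial time, and the entries of $K_f,y^f,\tilde u$ are polynomially bounded. ∎

## Appendix D. Proof of Theorem 4

**Part (a).** Let $\theta$ be stationary and $\vartheta$ globally optimal. Put $e=u_\theta-\tilde u$ and $e'=u_\vartheta-\tilde u$, and assume $e\ne0$. Let $v=H_\theta^{-1}e$. By (1) and (3),
$$0\le\nabla\mathcal S(\theta)^\top(\vartheta-\theta)=-2(H_\vartheta v)^\top(e-e').$$
By Lemma 1, both $H_\vartheta v$ and $e=H_\theta v$ are within angle $\phi$ of $v$. Therefore
$$\cos(2\phi)\,\|H_\vartheta v\|\|e\|\le(H_\vartheta v)^\top e\le\|H_\vartheta v\|\|e'\|.$$
Since $\cos2\phi=(2-\Gamma)/\Gamma>0$, part (a) follows.

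**A planar construction.** Fix $1<\kappa_0<\kappa$, and from now on let $\phi$ be the angle associated with $\kappa_0$. Put
$$M_\pm=\frac1{\kappa_0+1}\begin{pmatrix}2\kappa_0&\pm\sqrt{\kappa_0}(\kappa_0-1)\\\pm\sqrt{\kappa_0}(\kappa_0-1)&\kappa_0^2+1\end{pmatrix},\qquad n_\pm=\begin{pmatrix}\cos\phi\\\pm\sin\phi\end{pmatrix}.$$
Both matrices have eigenvalues $1$ and $\kappa_0$, and $M_\pm\mathbf e_1=\sqrt{\kappa_0}\,n_\pm$. Choose $\tau\in[0,1)$ with $\tau>\cos2\phi$, and define
$$\mathsf H(q)=q_1M_-+q_2M_+,\qquad\mathsf r(q)=q_1M_-n_-+\tau q_2M_+n_+.$$
Then $f(1,0)=1$ and $f(0,1)=\tau$. Since $M_+M_-^{-1}n_-=n_+$,
$$\frac{d}{dt}f(1,t)\Big|_{t=0}=n_-^\top M_-^{-1}M_+(\tau n_+-n_-)=\tau-\cos2\phi>0.\tag{10}$$

Let $X=\{q:I\preceq\mathsf H(q)\preceq\kappa_0I\}$, and let $v_1,v_2$ be unit eigenvectors of $M_-$ for the eigenvalues $1,\kappa_0$. For $q\in X$,
$$0\le\kappa_0v_1^\top\mathsf H(q)v_1-v_2^\top\mathsf H(q)v_2=q_2\big(\kappa_0v_1^\top M_+v_1-v_2^\top M_+v_2\big).$$
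The bracket is positive because $M_+\ne M_-$ and the two matrices have the same eigenvalues. So $q_2\ge0$ on $X$, and $q_2=0$ forces $q_1=1$.

By (10) and scale invariance, $(1,0)$ is a strict local minimizer of $f$ on $X$. Choose a closed disc $\mathbb B$ about $(1,0)$, of radius less than one, such that $\mathsf H\succ0$ on $\mathbb B$ and $f>1$ on $X\cap\mathbb B\setminus\{(1,0)\}$.

**Transfer to Problem 1.** Apply Lemma 3 with $\beta=\kappa_0$, $\bar q=1$, $F=2$ and $N=21$, and take $\mathcal D=\mathcal D_{\kappa_0}$. Define the compact sets
$$\mathcal N=\{\theta\in\mathcal D:q(\theta)\in\mathbb B\},\qquad\mathcal N'=\{\theta\in\mathcal D:q(\theta)\in\partial\mathbb B\}.$$
Lemma 3(a) gives a point of $\mathcal N$ with $\sqrt{\mathcal S}\le1+\eta$. It also gives $\theta^0\in\mathcal D$ with $q(\theta^0)=(0,1)$ and $\sqrt{\mathcal S(\theta^0)}\le\tau+\eta$. By convexity, $\mathcal N'$ is nonempty.

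By Lemma 3(b), every $\theta\in\mathcal N$ with $\sqrt{\mathcal S(\theta)}\le2$ satisfies $\sqrt{\mathcal S(\theta)}\ge f(q(\theta))-\eta$, with $q(\theta)$ in
$$X_\eta=\{q\in\mathbb B:(1-\eta)I\preceq\mathsf H(q)\preceq(\kappa_0+\eta)I\}.$$
The compact sets $X_\eta$ decrease to $X\cap\mathbb B$, and $f$ is continuous on $\mathbb B$. Hence, as $\eta\to0$,
$$\min_{\mathcal N}\mathcal S\to1,\qquad\liminf\ \min_{\mathcal N'}\mathcal S>1.\tag{11}$$
For small $\eta$ we therefore have
$$0<\min_{\mathcal N}\mathcal S<\min_{\mathcal N'}\mathcal S,\qquad\kappa_0(1+\|K_f\|^2)<\kappa.\tag{12}$$
The instance is then $\kappa$-conditioned, and a minimizer over $\mathcal N$ is a local minimizer over $\mathcal D$.

**Part (b).** As $\eta\to0$, the loss of this local minimizer tends to $1$, while $\mathcal S^*\le(\tau+\eta)^2$. Any valid constant is therefore at least $\tau^{-2}$. Let $\tau\downarrow\cos2\phi$ and then $\kappa_0\uparrow\kappa$. The limit is $(\Gamma/(2-\Gamma))^2$ for $\kappa<\kappa^*$, and it is infinite for $\kappa=\kappa^*$.

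**Part (c).** Take $\kappa_0\in(\kappa^*,\kappa)$, so that $\cos2\phi<0$, and take $\tau=0$. Replace $\tilde u$ by $u_{\theta^0}$. This changes $\sqrt{\mathcal S}$ by at most $\eta$ everywhere, so (11) persists and (12) holds for small $\eta$. Fix such an $\eta$. The instance is now noise-free, with true weights $(Q^0,R^0)$.

To obtain identifiability, regard $G_1,\dots,G_{20}$ and the optimal output $\tilde y$ as free parameters, and set
$$\tilde u=-(\mathcal R^0)^{-1}K_f^\top\mathcal Q^0\tilde y,\qquad y^f=\tilde y-K_f\tilde u.$$
Every such instance has $\tilde u=u_{\theta^0}$, and ours is one of them. Moreover $\Phi(\tilde u)\theta=\mathcal R\tilde u+K_f^\top\mathcal Q\tilde y$, so the entries of $\Phi(\tilde u)$ are polynomials in the parameters.

Consider one special choice. Let $G_3,G_6,\dots,G_{18}$ be the six $3\times2$ matrix units $\mathbf e_i\mathbf e_j^\top$. Let $\tilde y_{20-l}=\mathbf e_l$ for $l=0,1,2$, and set all other parameters to zero. If $G_{3k}=\mathbf e_i\mathbf e_j^\top$, then block $20-l-3k$ of the equation $\Phi(\tilde u)\theta=0$ reads
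$$Q_{il}\,\mathbf e_j=Q^0_{il}\,R(R^0)^{-1}\mathbf e_j.$$
Taking $i=l=0$ shows that $R$ is a scalar multiple of $R^0$. The remaining equations show that $Q$ is the same multiple of $Q^0$. So the kernel has dimension one for this choice, and some minor of $\Phi(\tilde u)$ of order $d-1$ is a nonzero polynomial.

An arbitrarily small perturbation of our instance is therefore identifiable. It preserves the strict inequalities (12), and Step 1 of Appendix B realizes it by a minimal plant.

That plant has invertible $A$ and $D=0$. Each optimal closed-loop matrix has the form $(I+B(R^0)^{-1}B^\top P)^{-1}A$ with $P\succeq0$, and so is invertible. We may thus choose $z$, without changing $y^f$, so that the whole record of length $T_{\rm ini}+N$ is optimal for $\theta^0$, as in [1].

Finally, the set $\{\theta\in\mathcal N:\mathcal S(\theta)<\min_{\mathcal N'}\mathcal S\}$ is nonempty and relatively open in $\mathcal D$. A continuous path that starts there and has nonincreasing loss cannot meet $\mathcal N'$. It stays in $\mathcal N$, where the loss is at least $\min_{\mathcal N}\mathcal S>0$. ∎
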